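# Exploration and Revelation: Identifying Smooth Correlated Priors from Optimal Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask what can be learned about a Bayesian agent from the strategies she follows in a discounted bandit problem with finitely many actions and outcomes. The actions may be correlated. The modeler sees one optimal strategy, along its own path only, for each schedule of transfers in an arbitrarily small open set. Suppose the prior belongs to a nonparametric class of smooth priors, and that the transfers keep every action in contention. We show that these data then identify the agent's tastes up to a constant, her discount factor, and her entire joint prior over the actions' outcome distributions. Only contemporaneous correlation stays hidden. With binary outcomes it is enough to vary the prices of the actions. Finitely many prices are not enough in general: at almost any finite list of small prices, an agent with a smooth independent prior over zero-one outcomes behaves exactly like some agent with a correlated prior.

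Key words: Bandit problems; correlated arms; identification; discount factor.

## 1 INTRODUCTION

A worker trying occupations, a physician trying drugs and a firm trying projects all act on beliefs that nobody observes. What can be observed is which project is tried first, how many failures it is allowed, and what replaces it. The projects are usually related, so that experience with one changes beliefs about the others. The optimal strategy then has no index representation in general, and empirical work typically proceeds by assuming a parametric prior.[1]

How much of the agent's beliefs does such behavior reveal? Piermont and Teper (2017) settle the corresponding question for preferences. A complete ranking of plans of action, including lotteries over plans and plans with sure prizes, identifies utility, discounting, and beliefs up to *contemporaneous* correlation. Optimal strategies cannot reveal more than this. They might reveal far less, because the agent displays only the top of her ranking and is never asked to bet on anything. We take up three questions. (i) Do the strategies she follows reveal as much as her ranking of all strategies? (ii) Can a patient agent be told apart from an optimistic one? (iii) How much variation in the environment is needed?

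Theorem 1 answers (i) and (ii) affirmatively for *smooth* priors. These are products of Dirichlet densities multiplied by an arbitrary positive, twice continuously differentiable function of all the parameters. The modeler needs to vary transfers only within an arbitrarily small open set, as long as it contains a schedule that keeps every action in contention. For example, it is enough that all actions are risky and have the same worst payoff. Theorem 2 addresses (iii) by showing that a finite set of schedules does not suffice in general.

**Exploration Models and Observed Choice.** The data are thin in two respects. The modeler cannot force the agent to try anything, so she learns nothing directly about histories the agent avoids. And with small transfers, the agent may never face a close decision while believing that the parameters lie in certain regions.

**Example 1.A.** *Two projects each pay 1 or 0. An agent believes that their success rates are independent and uniform. A second agent puts a little extra weight on the event that both rates are close to 1. The first agent leaves a project only after it has disappointed her. So whenever she is nearly indifferent after a long history, the event in question has exponentially small posterior probability. At almost every given small price, the two agents follow the same strategy if the extra weight is small enough.*

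**Example 1.B.** *Now fix the extra weight, keeping the prior smooth, and let the price of one project range over an interval around zero. However short the interval, it contains a price at which no strategy is optimal for both agents.*

The proof of Theorem 1 has three parts. First, after many trials the correlated problem is approximately solved by an index. This lets us construct outcome sequences that lead every optimal strategy to a prescribed close decision. Second, these decisions identify tastes, the discount factor, and the shape of the prior on one small open set of parameters. Third, varying a price produces *exact* indifferences, each of which is a linear equation in the prior. We show that no nonzero signed density vanishing on that open set can satisfy all the equations. This extends the identification to the whole parameter space, although the priors need not be analytic.

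**Organization.** Section 2 describes the agent and Section 3 describes the data. Section 4 states the results. Section 5 explains how patience is separated from optimism and discusses related work. Section 6 contains the proofs.

---

[1] See Miller (1984), Erdem and Keane (1996) and Crawford and Shum (2005). The index solution for independent actions is due to Gittins and Jones (1974).

## 2 Beliefs and the Choice of Strategies

There is a finite set $\mathcal A$ of at least two actions. Action $a$ has a finite outcome set $S_a$ with at least two elements. The sets $S_a$ are disjoint, and $Y$ is their union. Let $\Theta=\prod_a\Delta(S_a)\subset\mathbb R^Y$. Given $\theta\in\Theta$, each use of $a$ yields an independent draw from $\theta_a$.

For a vector $w\in\mathbb R^Y$, write $w_a$ for its restriction to $S_a$. For $h\in\mathbb R_+^Y$, write
$$|h|=\sum_y h_y,\qquad \hat h_a=h_a/|h_a|,\qquad \theta^h=\prod_y\theta_y^{h_y}.$$

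A history is a finite sequence of outcomes. Its *count* $h\in\mathbb N^Y$ records how often each outcome occurs, and we put $n=|h|$ and $n_a=|h_a|$. A strategy assigns an action to each history. With payoffs $u\in\mathbb R^Y$ and discount factor $\delta\in(0,1)$, its value at $\theta$ is
$$U_\theta(\sigma)=\mathbf E_\theta^\sigma\sum_{t\ge0}\delta^t u(y_t).$$

The agent has a prior $\pi$ over $\Theta$. A strategy is *optimal* if it maximizes $\int U_\theta(\sigma)\,d\pi$.

**Definition.** *A prior is **smooth** if its density is proportional to $g(\theta)\prod_y\theta_y^{\alpha_y-1}$, where every $\alpha_y>0$ and $g$ is positive and twice continuously differentiable on a neighborhood of $\Theta$.*

The class contains the independent conjugate priors and all priors with a positive $C^2$ density on $\Theta$. It is weakly dense in the set of all priors.

After a history with count $h$, the posterior $\pi_h$ is proportional to $\theta^h\pi$. We write $\mathbf E_h$ for its expectation and $m_a(h)=\mathbf E_h[u_a\cdot\theta_a]$ for the expected payoff of $a$. A strategy is *optimal from $h$* if it is optimal for the prior $\pi_h$. An action is *optimal at $h$* if some such strategy begins with it.

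Optimal strategies exist by compactness. Under a smooth prior, every history consistent with a strategy has positive probability. So if an optimal strategy reaches a history with count $h$, its continuation is optimal from $h$.

**Remark 1.** *Suppose the agent's belief is an exchangeable process over the joint outcomes of all actions. By de Finetti's theorem it is a mixture of i.i.d. processes, each generated by a distribution on $\prod_aS_a$. Let $\pi$ be the law of the vector of marginals of that distribution. The value of every strategy depends on the process only through $\pi$. The processes with a given $\pi$ differ in their contemporaneous correlations, and exactly one of them is strongly exchangeable in the sense of Piermont and Teper (2017). Dependence among the $\theta_a$ under $\pi$ is a different kind of correlation, which we call persistent.*

## 3 The Observational Framework

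An *agent* is a triple $(v,\delta,\pi)$, where $v\in\mathbb R^Y$ describes her tastes. The modeler knows none of the three. The modeler sets a *schedule* $z\in\mathbb R^Y$ of transfers, measured in utility units and fixed over time, and the agent's payoffs are $u=v+z$. A *price vector* is a schedule that is constant on each $S_a$. We identify it with an element $c\in\mathbb R^{\mathcal A}$, with positive entries being subsidies.

**Definition.** *Two agents are **observationally equivalent** on a set $Z$ of schedules if for every $z\in Z$ some strategy is optimal for both.*

A strategy's value does not depend on what it prescribes at histories it never reaches. The definition therefore concerns behavior on path only. It also allows ties to be broken in any way.

Some condition on $Z$ is unavoidable, since an action that is dominated at every $z\in Z$ is never tried.

**Definition.** *A schedule **keeps every action in contention** for an agent if there is a number $\lambda$ such that, for every $a$:*

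1. *some outcome of $a$ pays less than $\lambda$; and*
2. *$m_a(h)>\lambda$ whenever $a$ has either not been tried in $h$ or has produced only its highest-paying outcomes.*

**Remark 2.** *For every smooth prior, the condition holds if no $u_a$ is constant and all actions have the same lowest payoff. Indeed, at the counts in part 2, the probability that $a$ next yields a highest-paying outcome is at least $(\min g/\max g)\min_{y\in S_a}\alpha_y/|\alpha_a|$. So $\lambda$ can be taken slightly above the lowest payoff.*

## 4 Identification and Persistent Correlations

**Theorem 1.** *Let $(v,\delta,\pi)$ and $(v',\delta',\pi')$ be agents with smooth priors. Suppose $z^\circ$ keeps every action in contention for the first agent, and let $Z$ be any open set containing $z^\circ$. The agents are observationally equivalent on $Z$ if and only if*
$$v'-v\text{ is constant},\qquad \delta'=\delta,\qquad \pi'=\pi.$$
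*If every action has two outcomes, the same holds for $Z=\{z^\circ+c\}$, where $c$ ranges over any neighborhood of zero in the space of price vectors.*

Proof. In Section 6. ■

Together with Remark 1, this shows that choice reveals as much about beliefs as preference does.

**Corollary.** *Consider two agents with exchangeable beliefs whose induced priors are smooth, and let $Z$ be as in Theorem 1. The following are equivalent:*

1. *they are observationally equivalent on $Z$;*
2. *they rank all strategies identically at every schedule;*
3. *they have the same tastes up to a constant, the same discount factor, and the same strongly exchangeable representative.*

Indeed, 3 implies 2, and 2 implies 1, directly. Theorem 1 closes the circle. In particular, every aspect of persistent correlation leaves a trace in the agent's choices. The next result shows that finitely many schedules can miss that trace.

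**Theorem 2.** *Suppose every action has two outcomes, worth 1 and 0. Let $\pi$ be a smooth prior under which the $\theta_a$ are independent, and let $\delta\in(0,1)$. There is $\varepsilon>0$ with the following property. For almost every finite list of price vectors in $[-\varepsilon,\varepsilon]^{\mathcal A}$, there is a smooth prior $\pi'$ under which the $\theta_a$ are not independent, such that $(v,\delta,\pi)$ and $(v,\delta,\pi')$ have the same optimal strategies at every price vector in the list.*

Proof. In Section 6. ■

Here "almost every" refers to Lebesgue measure on lists of each fixed length.

## 5 A COMMENT ON PATIENCE AND OPTIMISM

An agent may stay with a disappointing project because she values information or because she expects it to recover. The two motives have effects of the same size. Suppose a project paying 1 or 0 has success frequency $p$ after $n_a$ trials, and all projects have been tried a comparable, large number of times. Lemma 3 below shows that, in close decisions, the agent treats this project as worth
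$$p+\frac{\text{a term due to the prior}+\gamma_\delta(p)}{n_a},$$
where
$$\gamma_\delta(p)=\delta\,p(1-p)+\delta^2p(1-p)\max\{p,1-p\}+\cdots.$$

Multiplying the prior density by $e^{\delta p}$ imitates the first term of $\gamma_\delta$ exactly. The second term, however, has a kink at $p=1/2$, and the full series has a kink at every rational $p\in(0,1)$. The size of each kink increases strictly with $\delta$. A smooth prior contributes no kinks, and this is how the discount factor is identified.

Theorem 1 compares agents within the smooth class, and we make no claim about other priors. It is also a statement about complete strategies. Its proof uses long and unlikely histories, so it does not supply a rate of estimation.

**Related Literature.** The closest work is Piermont and Teper (2017), whose Theorem 6 identifies the same objects from a preference over all plans and needs no smoothness. Chen and Urgun (2026) also study behavioral foundations of bandit and stopping problems. In dynamic discrete choice, the discount factor is not identified without further restrictions (Rust, 1994; Magnac and Thesmar, 2002). Abbring and Daljord (2020) identify it through exclusion restrictions, and An, Hu and Xiao (2021) recover subjective transition probabilities from choice probabilities. For learning models, Hu, Kayaba and Shum (2013) estimate learning rules with the help of auxiliary measurements of beliefs. Bunting, Diegert and Maurel (2024) identify outcome equations and the distribution of unobservables while leaving belief formation largely unrestricted. We know of no earlier result that recovers a nonparametric correlated prior from optimal exploration.

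Several tools below are borrowed. The integration by parts in Lemma 1 is familiar from Diaconis and Ylvisaker (1979). Lemma 2(ii) is the prevailing-charge argument of Weber (1992). The link between indices and fluctuation theory in Lemma 2(i) is known; see Kaspi and Mandelbaum (1995) for Lévy processes.

## 6 Proofs

Payoff vectors range over bounded sets, and $C$ denotes constants that do not depend on counts. A *direction* is a vector $x\in(0,1)^Y$ with $|x|=1$. We write $h\leadsto x$ for a sequence of counts with $n\to\infty$ and $h/n\to x$, suppressing the sequence index. A statement that holds eventually along every such sequence holds for all $h$ with $n$ large and $h/n$ close to $x$.

For $w\in\mathbb R^Y$, define
$$D_{a,w}\phi=\sum_{y\in S_a}\theta_y(w_y-w_a\cdot\theta_a)\,\partial_y\phi,$$
$$\beta_a(w,\theta)=D_{a,w}\log g(\theta)+\sum_{y\in S_a}\alpha_y(w_y-w_a\cdot\theta_a).$$
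The function $\beta_a$ is continuously differentiable in $\theta$. It does not change when a price vector is added to $w$.

**Lemma 1.** *If $n_a\ge1$, then $\mathbf E_h\|\theta_a-\hat h_a\|_1\le C/\sqrt{n_a}$ and*
$$m_a(h)=u_a\cdot\hat h_a+\mathbf E_h[\beta_a(u,\theta)]/n_a.\tag{1}$$
*If in addition $a$ is optimal at $h$, then $m_b(h)\le m_a(h)+C/\sqrt{n_a}$ for every $b$.*

*Proof.* The density of $\pi_h$ is within a constant factor of the product Dirichlet density with parameter $\alpha+h$. This gives the first bound.

Under that Dirichlet law,
$$\mathbf E\Big[D_{a,u}\phi+\phi\sum_{y\in S_a}(\alpha_y+h_y)(u_y-u_a\cdot\theta_a)\Big]=0.$$
For a monomial $\phi=\theta^k$, this is the formula for the mean of the Dirichlet law with parameter $\alpha+h+k$. It extends to all $C^1$ functions by approximation. Taking $\phi=g$ gives (1).

Let $V$ be the optimal value from $h$. If $a$ is optimal, then
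$$V=m_a(h)+\delta\sum_{y\in S_a}\max_\sigma\mathbf E_h[\theta_yU_\theta(\sigma)]\le m_a(h)+\delta V+C\,\mathbf E_h\|\theta_a-\hat h_a\|_1.$$
Using $b$ forever shows that $(1-\delta)V\ge m_b(h)$. ■

For $p\in\Delta(S_a)$, let $W_k$ be the random walk with $W_0=0$ and steps $w_y-w_a\cdot p$, where $y$ is drawn from $p$. Define
$$\gamma_\delta(w_a,p)=\sup_{\tau\ge1}\frac{\mathbf E\sum_{k<\tau}\delta^kW_k}{\mathbf E\sum_{k<\tau}\delta^k},$$
where $\tau$ ranges over stopping times, possibly infinite.

**Lemma 2.**

*(i) $\gamma_\delta(w_a,p)=\sum_{k\ge1}\delta^k\,\mathbf E[W_k^+]/k$. In particular, it is continuous in $p$.*

*(ii) Consider independent walks $W^a$ of this kind, with constants $\gamma_a$. Let the $(k+1)$th use of $a$ pay $r_a+W^a_k/n_a$ and reveal the next step, and put $J_a=r_a+\gamma_a/n_a$. A strategy that begins with $a$ falls short of the optimal value by at least $(1-\delta)(\max_bJ_b-J_a)$.*

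*(iii) If $w_a$ is not constant and $\delta\neq\delta'$, then $\gamma_\delta(w_a,\cdot)-\gamma_{\delta'}(w_a,\cdot)$ is not differentiable throughout any nonempty open subset of $\Delta(S_a)$.*

*Proof.* (i) Write $\gamma=\gamma_\delta(w_a,p)$ and
$$\Psi(r)=\sup_{\tau\ge0}\mathbf E\sum_{k<\tau}\delta^k(r+W_k-\gamma)\ \ge 0.$$
The supremum over $\tau\ge1$ is increasing in $r$ and vanishes at $r=0$. Hence $\Psi(r)=0$ for $r\le0$, and
$$\Psi(r)=r-\gamma+\delta\,\mathbf E\Psi(r+W_1)\qquad(r\ge0).\tag{2}$$
Iterating (2) from $r=0$ shows that $\tau=\min\{k\ge1:W_k\le0\}$ attains $\gamma$. The Baxter–Spitzer identity (Feller, 1971, XII.2 and XVIII.3) states that
$$\sum_{k\ge0}\delta^k\,\mathbf E[e^{itW_k};\tau>k]=\exp\sum_{k\ge1}\frac{\delta^k}k\,\mathbf E[e^{itW_k};W_k>0].$$
Take the logarithmic derivative at $t=0$.

(ii) Let the *charge* of $a$ be $J_a$ plus $1/n_a$ times the running minimum of its walk. Let $R^a\ge0$ be the height of the walk above that minimum. When $a$ is used, payoff minus charge equals $(R^a-\gamma_a)/n_a$.

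Put $P_t=\sum_b\Psi_b(R^b_t)/n_b$, so that $P_0=0$. By (2), the conditional expectation of $P_t-\delta P_{t+1}$ equals payoff minus charge, plus
$$(1-\delta)\sum_{b\ne a_t}\Psi_b(R^b_t)/n_b\ \ge 0.$$
Summing with weights $\delta^t$ shows that expected discounted payoffs are at most expected discounted charges. Equality holds for the greedy strategy, which uses an action of highest charge and breaks ties in a fixed order. That strategy leaves an action only at a new minimum, where $\Psi_b(R^b)=0$.

Each action's charges are nonincreasing. So for any realization of the walks, the greedy strategy maximizes every partial sum of charges. Its first charge exceeds $J_a$ by $\max_bJ_b-J_a$. The discounted sum of charges is $(1-\delta)$ times the discounted sum of these partial sums, which proves the claim.

(iii) Inside the open set, choose an interior segment $p(t)$, affine in $t$, with $w_a\cdot p(t)=t$. Let $L_k$ be the sum of $k$ draws of $w_a$. Choose an interior point $t_0$ of the segment's parameter range such that $\mathbf P(L_k=kt_0)>0$ for some $k$. Such points are dense.

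The function $t\mapsto\mathbf E_{p(t)}(L_k-kt)^+$ is Lipschitz with constant $O(k^2)$. Its derivative jumps by $k\,\mathbf P(L_k=kt_0)$ at $t_0$. By (i) and dominated convergence, the derivative of $\gamma_\delta-\gamma_{\delta'}$ jumps there by
$$\sum_k(\delta^k-\delta'^k)\,\mathbf P(L_k=kt_0)\neq0.\qquad■$$

Fix $w$ and a direction $x$. For payoffs $u$ that differ from $w$ by a price vector, set
$$B_a=\beta_a(w,\hat x)+\gamma_\delta(w_a,\hat x_a),\qquad I_a(h,u)=u_a\cdot\hat h_a+B_a/n_a.$$

**Lemma 3.** *Let $h\leadsto x$, and let the prices vary along the sequence so that $u_e\cdot\hat h_e\to0$ for every action $e$. If $a$ is optimal at $h$, then $I_a(h,u)\ge I_b(h,u)-o(1/n)$ for every $b$.*

*Proof.* Compare the agent's problem with that of Lemma 2(ii), taking $r_e=m_e(h)$ and drawing the outcomes of $e$ independently from $\hat h_e$. By Lemma 1, the quantity
$$m_e(h+k)-m_e(h)-\frac1{n_e}\sum_{y\in S_e}k_y(w_y-w_e\cdot\hat h_e)$$
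is $O((|k|+1)/n)$ uniformly in $k$, and is $o(1/n)$ for fixed $k$.

Applying (1) to indicator payoffs shows that the agent's one-step predictions at $h+k$ are within $O((|k|+1)/n)$ of $\hat h$. Under any strategy, the laws of the first $t$ outcomes in the two problems therefore differ by $O(t^2/n)$ in total variation. The auxiliary payoffs in period $t$ are $o(1)+O(t/n)$.

Consequently, expected payoffs in period $t$ differ by $o(1/n)$ for fixed $t$, and by $O((t+1)^3/n)$ for all $t$. Both bounds are uniform over strategies. By dominated convergence, the values of all strategies differ uniformly by $o(1/n)$. Lemma 2(ii) gives $J_a\ge J_b-o(1/n)$. Finally, $J_e=I_e(h,u)+o(1/n)$ by Lemmas 1 and 2(i). ■

**Admissible Pairs.** Assume from here until the end of the proof of Theorem 1 that its hypotheses hold and that the agents are observationally equivalent on $Z$. Unless stated otherwise, all quantities refer to the first agent.

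Lower $\lambda$ slightly, and subtract a constant from $v$ so that $\lambda=0$. Put $u^\circ=v+z^\circ$. There are $\varepsilon>0$ and a relatively open neighborhood $\mathcal U$ of $u^\circ$ in $v+Z$ such that, for each $u\in\mathcal U$, no $u_a$ is constant and
$$m_a(h)\ge\varepsilon\quad\text{if }a\text{ is untried or has produced only its highest-paying outcomes.}\tag{3}$$

Since $\min u^\circ_a<0<\max u_a^\circ$, there is an interior point $\theta^\circ$ with $u^\circ_a\cdot\theta^\circ_a=0$ for all $a$. Choose a small connected open neighborhood $O$ of $\theta^\circ$ in the interior of $\Theta$, and a small open neighborhood $\mathcal W$ of $u^\circ$. In the binary case with prices only, take $\mathcal W=\{u^\circ\}$ instead.

Call $(w,x)$ *admissible* if $w\in\mathcal W$ and $\hat x\in O$. We take the neighborhoods small enough that the centered vector
$$\bar w_y=w_y-w_a\cdot\hat x_a\qquad(y\in S_a)$$
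belongs to $\mathcal U$ for every admissible pair.

For $s\in\mathbb R^{\mathcal A}$, let $u[h,s]$ be the payoff vector that differs from $w$ by a price vector and satisfies $I_a(h,u)=s_a/n$ for every $a$. If $h\leadsto x$ and $s$ is bounded, then $u[h,s]\to\bar w$. Thus $u[h,s]$ eventually lies in $\mathcal U$, and Lemma 3 applies to it.

**Lemma 4.** *For each admissible pair there is $\eta>0$ with the following property. If $h\leadsto x$ and $\max_a|s_a|\le\eta$, then eventually every optimal strategy at $u=u[h,s]$ reaches a history with count $h$. In particular, some strategy is optimal from $h$ for both agents.*

*Proof.* For each action $e$, list the outcomes in $h_e$ in decreasing order of payoff. Whenever the strategy uses $e$, let it receive the next outcome on this list.

Let $k_e$ count the first $j\ge1$ entries of the list. There is $\kappa>0$, depending only on $(w,x)$, such that eventually
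$$u_e\cdot\hat k_e\ge u_e\cdot\hat h_e+\kappa\,(n_e-j)/n_e.\tag{4}$$
To see this, note that $j\,u_e\cdot(\hat k_e-\hat h_e)$ is concave in $j$ and vanishes at $j=0$ and $j=n_e$. A fixed fraction of the list, at each end, has payoffs bounded away from the average. So this function is at least $\kappa\min\{j,n_e-j\}\ge\kappa j(n_e-j)/n_e$.

Take $\eta=\kappa/3$, and suppose that $h$ is missed along a subsequence. Then the strategy reaches a count $k\le h$ at which it asks for an exhausted action $a$ while some $b$ is not exhausted. Thus $k_a=h_a$ and $|k_b|<n_b$. We may assume that $a$ and $b$ are fixed.

By Lemma 1, $m_a(k)\to0$ and $\limsup m_e(k)\le0$ for every $e$. If $|k_e|$ stayed bounded along a subsequence, then $e$ would have produced only its highest-paying outcomes, contradicting (3). So $|k_e|\to\infty$. Now (1) and (4) force $|k_e|/n_e\to1$. Hence $k\leadsto x$, and Lemma 3 applies at $k$. But
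$$I_a(k,u)\le\eta/n,\qquad I_b(k,u)\ge-\eta/n+\kappa/n_b-o(1/n)\ge2\eta/n-o(1/n),$$
a contradiction.

For the last assertion, take a strategy that is optimal for both agents and use its continuation after the history just constructed. ■

Call $(w,x)$ *nonresonant* if $\sum_{y\in S_e}k_y\bar w_y\neq0$ for every action $e$ and every nonzero $k\in\mathbb N^{S_e}$. This excludes only countably many values of each $w_e\cdot\hat x_e$.

**Lemma 5.** *Suppose $v'=v$ and $\delta'=\delta$. Let $(w,x)$ be admissible and nonresonant, let $a\neq b$, and let $\theta^*\in\Theta$ satisfy*
$$\ell:=\bar w_a\cdot\theta_a^*-\bar w_b\cdot\theta_b^*\neq0.$$
*For all $h$ with $n$ large and $h/n$ close to $x$, there are payoffs, bounded uniformly in $h$, and strategies $\sigma,\sigma'$ such that $f_h(\theta)=U_\theta(\sigma)-U_\theta(\sigma')$ satisfies*
$$\int\theta^hf_h\,d\pi=\int\theta^hf_h\,d\pi'=0,\qquad|f_h(\theta^*)|\ge(1-\delta)|\ell|/2.$$

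*Proof.* Let $h\leadsto x$. Take $s_b=0$, $s_e=-\eta$ for $e\notin\{a,b\}$, and $s_a=t\in[-\eta,\eta]$. Lemmas 3 and 4 hold along every sequence of values of $t$, and hence uniformly in $t$. So eventually only $a$ or $b$ can be optimal at $h$. Only $a$ is optimal at $t=\eta$, and only $b$ is optimal at $t=-\eta$.

Let $\mathcal C_a$ be the set of $t$ for which some strategy beginning with $a$ is optimal from $h$ for both agents. Define $\mathcal C_b$ likewise. These sets are closed, because the space of strategies is compact and values are jointly continuous. By Lemma 4 they are nonempty and cover $[-\eta,\eta]$, so they intersect.

Choose $t$ in the intersection, and let $\sigma,\sigma'$ be the corresponding strategies, beginning with $a$ and $b$ respectively. Both are optimal from $h$ for both agents, which gives the two integral equations. By Lemma 3, $t\to0$.

For fixed $k$,
$$nI_e(h+k,u)-s_e\ \longrightarrow\ \frac1{|x_e|}\sum_{y\in S_e}k_y\bar w_y.\tag{5}$$
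An *$a$-block* consists of using $a$ until the running sum of $\bar w$ over its new outcomes is negative. Let $\tau_a\in\{1,2,\dots,\infty\}$ be its length. Define $b$-blocks similarly.

Fix $T$. By nonresonance, a running sum is never zero once a block has begun. So (5) and Lemma 3 show that eventually, during the first $T$ periods, $\sigma$ plays an $a$-block and then a $b$-block, for as long as these last. The strategy $\sigma'$ plays them in the opposite order.

Whenever $\sigma'$ completes both blocks within $T$ periods, replace its continuation by the one that $\sigma$ uses after the same two blocks. The two histories have the same count. Hence $\sigma'$ remains optimal from $h$ for both agents.

Now draw one i.i.d. outcome sequence for each action from $\theta^*$, and run both strategies on these sequences. Let $X_a$ and $X_b$ be the payoffs of the two blocks, each discounted from its own start. The difference between the strategies' payoffs is
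$$X_a+\delta^{\tau_a}X_b-X_b-\delta^{\tau_b}X_a$$
when $\tau_a+\tau_b\le T$, and is within $C\delta^T$ of this expression otherwise. The blocks are independent, and $\mathbf EX_a=(u_a\cdot\theta_a^*)\,\mathbf E[1-\delta^{\tau_a}]/(1-\delta)$. Therefore
$$f_h(\theta^*)=(u_a\cdot\theta_a^*-u_b\cdot\theta^*_b)\,\frac{\mathbf E[1-\delta^{\tau_a}]\,\mathbf E[1-\delta^{\tau_b}]}{1-\delta}+O(\delta^T).$$
The first factor tends to $\ell$ and the second is at least $1-\delta$. Choose $T$ large. ■

The next lemma turns these local indifferences into a global conclusion.

**Lemma 6.** *Let $\nu$ be a nonzero finite signed measure on $\Theta$. Let $x$ be a direction for which $\theta^x$ has a unique maximizer $\theta^*$ on $\operatorname{supp}\nu$, and suppose $\theta^*$ is interior. Suppose that, for all $h$ with $n$ large and $h/n$ close to $x$, the function $f_h$ is a difference of two strategy values, with a fixed discount factor and uniformly bounded payoffs. Then it is impossible that*
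$$\int\theta^hf_h\,d\nu=0\ \text{ for all these }h\qquad\text{and}\qquad\inf_h|f_h(\theta^*)|>0.$$

*Proof.* Suppose both hold. For a power series $F=\sum_kF_k\theta^k$ and $q\in\mathbb R_+^Y$, write $\|F\|_q=\sum_k|F_k|q^k$. This is subadditive and submultiplicative in $F$.

[Step 1: A contraction.] We find $r>1$, $C_0>1$ and power series $H_h$ such that $H_h=1-f_h/f_h(\theta^*)$ on $\Theta$, and
$$\|H_h\|_{r^2\theta^*}\le\tfrac12,\qquad\|H_h\|_\theta\le C_0\quad(\theta\in\Theta).\tag{6}$$

Summing over outcome sequences gives $f_h=\sum_t\delta^tf_{h,t}$. Here $f_{h,t}$ is homogeneous of degree $t+1$, and $\|f_{h,t}\|_\theta\le C$ on $\Theta$. Hence
$$1-f_h/f_h(\theta^*)=\sum_t\delta^t\,\frac{f_{h,t}(\theta^*)-f_{h,t}}{f_h(\theta^*)}.$$
Choose $T$ so that the terms with $t\ge T$ have total norm at most $1/4$ at $r^2\theta^*$, for all $h$ and all $1\le r^2\le\delta^{-1/2}$.

The remaining terms form a polynomial of degree at most $T$ that vanishes at $\theta^*$. Write it as $\sum_y(\theta_y-\theta_y^*)P_{h,y}$, where the polynomials $P_{h,y}$ have degree less than $T$ and uniformly bounded coefficients. For $y\in S_a$, replace $\theta_y-\theta_y^*$ by its Bernstein form
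$$Q_y(\theta)=\sum_{k\in\mathbb N^{S_a},\,|k|=M}\binom Mk\Big(\frac{k_y}M-\theta^*_y\Big)\theta^k.$$
This is the same function on $\Theta$. But $\|Q_y\|_{\theta^*}$ is the mean absolute deviation of a sample frequency, so it is at most $M^{-1/2}$. Taking $M$ large, and then $r$ close to 1, gives (6). □

[Step 2: The moments are too small.] Choose $\epsilon>0$ so small that, for $n$ large and $h/n$ sufficiently close to $x$, the function $f_{h+k}$ is defined whenever $|k|\le\epsilon n$. Call such monomials $\theta^k$ *low*.

Set $\Phi_0=1$. Obtain $\Phi_{j+1}$ from $\Phi_j$ by replacing each low monomial $\theta^k$ with $\theta^kH_{h+k}$. The hypothesis gives
$$\int\theta^h\,d\nu=\int\theta^h\Phi_j\,d\nu\quad\text{for every }j.$$
By (6), $\|\Phi_j\|_{r^2\theta^*}\le1$, and the low part of $\Phi_j$ has norm at most $2^{-j}$ at $r^2\theta^*$. Also $|\Phi_j|\le C_0^j$ on $\Theta$.

The set $N=\{\theta\in\Theta:\theta_y\le r\theta_y^*\text{ for all }y\}$ is a neighborhood of $\theta^*$. On $N$, the norm bounds give $|\Phi_j|\le2^{-j}+r^{-\epsilon n}$. On $\operatorname{supp}\nu\setminus N$, uniqueness of the maximizer and compactness give $\theta^h\le e^{-\kappa n}(\theta^*)^h$ for some $\kappa>0$ and all $h/n$ close to $x$.

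Take $j=\lfloor\kappa n/(2\log C_0)\rfloor$. We obtain $\kappa'>0$ such that
$$\Big|\int\theta^h\,d\nu\Big|\le Ce^{-\kappa'n}\max_{\theta\in\operatorname{supp}\nu}\theta^h\tag{7}$$
for all $h$ with $n$ large and $h/n$ in an open neighborhood of $x$. □

[Step 3: A contradiction.] Choose a count $h^\circ$ whose direction lies in that neighborhood. Put
$$A=\max_{\operatorname{supp}\nu}\theta^{h^\circ}>0,\qquad A'=e^{-\kappa'|h^\circ|}A<A.$$
Fix $k\in\mathbb N^Y$, and let $\nu_k$ be the image of $\theta^k\nu$ under $\theta\mapsto\theta^{h^\circ}$. Applying (7) to $k+jh^\circ$ shows that the $j$th moment of $\nu_k$ is $O(A'^j)$. Its Cauchy transform therefore extends analytically outside the disc of radius $A'$. By Stieltjes inversion, $\nu_k$ vanishes on $(A',\infty)$.

Thus $\int\theta^k\phi(\theta^{h^\circ})\,d\nu=0$ for every $k$ and every continuous $\phi$ supported in $(A',\infty)$. Polynomials are dense in $C(\Theta)$, so $\nu$ vanishes on the relatively open set $\{\theta:\theta^{h^\circ}>A'\}$. This set contains a point of $\operatorname{supp}\nu$, a contradiction. ■

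**Proof of Theorem 1.** Sufficiency is immediate, so we prove necessity.

Fix an admissible pair, an action $a$, and $0<t\le\eta$. Let $s_a=t$, let $s_e=0$ for $e\ne a$, and let $h\leadsto x$. By Lemma 3, eventually $a$ is the first agent's only optimal action at $h$ under $u[h,s]$. By Lemma 4, it is also optimal at $h$ for the second agent under the same schedule.

[Step 1: Tastes.] Put $d=v'-v$. The second agent's expected payoff from $e$ tends to $d_e\cdot\hat x_e$. Lemma 1 gives $d_b\cdot\hat x_b\le d_a\cdot\hat x_a$ for every $b$. Since $a$ was arbitrary,
$$d_a\cdot\theta_a=d_b\cdot\theta_b\qquad\text{for all }a,b\text{ and all }\theta\in O.$$
Varying one $\theta_a$ at a time shows that $d$ is constant. We may therefore assume $v'=v$. □

[Step 2: Patience.] Let $B'_e$ be the second agent's version of $B_e$, and put $E_e=B'_e-B_e$. Lemma 3, applied to the second agent, gives
$$t+E_a/|x_a|\ge E_b/|x_b|.$$
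Let $t\to0$ and interchange $a$ and $b$. We find that $E_a/|x_a|$ does not depend on $a$. But $E_a$ depends only on $(w,\hat x)$, while the weights $|x_a|$ can be varied with $\hat x$ held fixed. Hence every $E_a$ is zero. That is,
$$\beta_a'(w,\theta)-\beta_a(w,\theta)=\gamma_\delta(w_a,\theta_a)-\gamma_{\delta'}(w_a,\theta_a)\qquad(w\in\mathcal W,\ \theta\in O).\tag{8}$$
The left side is differentiable in $\theta$. By Lemma 2(iii), $\delta'=\delta$. □

[Step 3: Beliefs on an open set.] Let $\rho$ and $\rho'$ be the two densities. Equation (8) now reads $D_{a,w}\log(\rho'/\rho)=0$ on $O$.

The linear map $w_a\mapsto(\theta_y(w_y-w_a\cdot\theta_a))_{y\in S_a}$ has the constants as its kernel, so it maps onto the tangent space of $\Delta(S_a)$. The images of the vectors $w\in\mathcal W$ therefore span that space. In the binary case a single nonconstant $w_a$ suffices. Thus $\rho'=K\rho$ on $O$ for some constant $K$. □

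[Step 4: Beliefs everywhere.] Let $\nu=\pi'-K\pi$, and suppose $\nu\neq0$. Its support avoids $O$. It meets the interior of $\Theta$, because $\nu$ has a density.

The function
$$\psi(x)=\max_{\theta\in\operatorname{supp}\nu}\log\theta^x$$
is finite and convex on $(0,\infty)^Y$. Every maximizer is interior, and its coordinatewise logarithm is a subgradient of $\psi$. Since $\psi$ is differentiable almost everywhere, the maximizer is unique for almost every $x$.

Choose such an $x$ with $\hat x\in O$, and let $\theta^*$ be its maximizer. Since $\theta^*\notin O$, there are $a$ and $w\in\mathcal W$ with $w_a\cdot(\theta_a^*-\hat x_a)\neq0$. Fix $b\neq a$. We can arrange that
$$w_a\cdot(\theta^*_a-\hat x_a)-w_b\cdot(\theta_b^*-\hat x_b)\neq0.\tag{9}$$
Indeed, if (9) fails, replace $x_a$ by $x_a+t\theta^*_a$ for a small $t>0$. The point $\theta^*$ remains the unique maximizer, because $\theta^*_a$ maximizes $\prod_{y\in S_a}\theta_y^{\theta_y^*}$ on $\Delta(S_a)$. The first term of (9) is multiplied by $|x_a|/(|x_a|+t)$, and the second is unchanged.

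For all nearby $x$, every maximizer is close to $\theta^*$. We can therefore perturb and normalize $x$ so that $(w,x)$ is admissible and nonresonant, the maximizer is unique, and (9) holds at that maximizer. The left side of (9) is the number $\ell$ of Lemma 5. That lemma supplies functions $f_h$ whose existence Lemma 6 forbids.

Hence $\pi'=K\pi$. Both are probabilities, so $K=1$. ■

**Proof of Theorem 2.** Let $G_a(h_a)$ be the Gittins index of $a$ at zero prices. It is the supremum, over stopping times $\tau\ge1$, of expected discounted payoff before $\tau$ divided by expected discounted time before $\tau$. The definition gives
$$m_a(h)\le G_a(h_a)\le1-(1-\delta)(1-m_a(h))<1.$$

At prices $c$, it is optimal always to use an action maximizing $G_a+c_a$ (Gittins and Jones, 1974). Moreover, beginning with another action loses at least $(1-\delta)$ times its shortfall in $G_a+c_a$. This follows from Weber's (1992) bound of payoffs by prevailing charges, by the summation in Lemma 2(ii).

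Choose $\varepsilon>0$ with $G_a(0)\le1-7\varepsilon$ for all $a$. Let $\Gamma(h)$ be the gap between the two largest values of $G_a(h_a)+c_a$. For each pair $a\ne b$, there are $O((j+1)^3)$ pairs $(h_a,h_b)$ of total size $j$. So the set of $c\in[-\varepsilon,\varepsilon]^{\mathcal A}$ for which
$$|G_a(h_a)+c_a-G_b(h_b)-c_b|<\kappa\,(n_a+n_b+1)^{-5}$$
for some $a\neq b$ and some $h$ has measure $O(\kappa)$. Hence, for almost every $c$, there is $\kappa>0$ with
$$\Gamma(h)\ge\kappa(n+1)^{-5}\quad\text{for all }h.\tag{10}$$
Fix such a $c$, and let $\sigma$ be the index strategy.

This strategy leaves an action only when its index is lower than at the start of its current run. So at every count reached by $\sigma$, all actions but at most one have $G_a(h_a)\le G_a(0)\le1-7\varepsilon$. If also $\Gamma(h)\le\varepsilon$, it follows that $G_a(h_a)\le1-4\varepsilon$ for every $a$. By (1), for large $n$ the most frequently used action then has success frequency at most $1-3\varepsilon$.

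Let $N\subset\Theta$ be the set on which every success probability is at least $1-\varepsilon$. Comparing the posterior with a beta distribution gives, for some $\kappa'>0$,
$$\pi_h(N)\le Ce^{-\kappa'n}\quad\text{at every count reached by }\sigma\text{ with }\Gamma(h)\le\varepsilon.\tag{11}$$

Choose a smooth function $0\le\phi\le1$ that vanishes on $\Theta\setminus N$ but not on all of $\Theta$. Let $\pi'$ be proportional to $(1+t\phi)\pi$, where $t>0$. This is a smooth prior. Its density ratio to $\pi$ is nonconstant, but equals one fixed constant whenever any success probability is below $1-\varepsilon$. Such a ratio cannot be a product over actions, so the $\theta_a$ are not independent under $\pi'$.

Up to a common positive factor, the value of a strategy from $h$ under $\pi'$ is $\int U_\theta\,(1+t\phi)\,d\pi_h$. This differs from its value under $\pi$ by at most $2t\pi_h(N)/(1-\delta)$. By (10) and (11), all sufficiently small $t$ satisfy
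$$4t\,\pi_h(N)/(1-\delta)<(1-\delta)\Gamma(h)$$
at every count reached by $\sigma$. At each of these counts, the action of $\sigma$ is therefore the only optimal action for both agents. Both agents thus have as their optimal strategies exactly those that agree with $\sigma$ on its path. For a finite list of price vectors, take $t$ small enough for all of them. ■
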